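# Deep Semi-Random Features with Threshold Gates Have Polylogarithmic Effective Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deep semi-random network multiplies trainable linear layers by the gates of a frozen random network. With width $n$ and depth $H$, it combines about $n^H$ path functions, and the known lower bounds on its approximation error weaken as this count grows. We prove that, for threshold gates in high dimension, the count greatly overstates the benefit of depth. For standard input distributions on $\mathbb R^d$, widths between $d$ and $n$, and any depth up to $cd/\log^2 n$, the span of all paths approximates no fixed target noticeably better than a target-independent subspace of dimension $n^{O(\log^2 n)}$. No bound on the trainable weights is assumed. At polynomial width, such networks therefore fail on parities of $O(\log^2 d)$ bits, have error $\Omega(1/\log d)$ on Barron's class, and have error $\Omega((\log d)^{-3/2})$ on a single ReLU neuron. Examples show that both the exponent $\log^2 n$ and the range of depths in our theorem are optimal up to logarithmic factors.

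## Introduction

Much of the approximation power of a neural network comes from adapting its basis functions to the target. Two classical results mark the ends of the scale (Barron 1993):

- Any fixed linear space, including a span of random features, suffers from the curse of dimensionality on functions with a bounded first Fourier moment.
- A network with $n$ trainable hidden units approximates the same functions at the rate $n^{-1/2}$.

Kawaguchi, Xie, Verma, and Song (2017) proposed semi-random features as an intermediate model, in which the gates are random and the linear weights are trained. They observed that a deep model of this kind lies in the span of exponentially many paths. Their lower bound on the approximation error (their Theorem 5) applies Barron's bound to that span. They suggested that the paths would have little redundancy, so that depth could give an exponential advantage over random features, while noting that the bound might not be tight.

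How many of these paths are useful? We study this question for their linear semi-random (LSR) model, which has threshold gates. Our results are as follows:

- Up to depth nearly linear in the dimension, $n^{O(\log^2 n)}$ target-independent features do as well as all the paths together. In this sense, the effective depth is $O(\log^2 n)$.
- In this range, the model obeys lower bounds that do not depend on the depth, for parities, for Barron's class, and for one ReLU neuron.
- The effective depth can be as large as $\Omega(\log n)$, and the theorem fails for the span of paths at depth $O(d)$.
- The limitation comes from nesting the gates. It disappears if every layer computes its gates from the input.

## Background

We summarize the closest earlier work.

**Fixed gates.** Networks with frozen gates were also studied by Fiat, Malach, and Shalev-Shwartz (2019) and by Lakshminarayanan and Singh (2020), mainly for optimization and generalization. Li and Sompolinsky (2022) studied deep models whose gates read the input directly.

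**Dimension bounds.** Following Barron (1993), lower bounds for spans of random features were proved by Yehudai and Shamir (2019), Kamath, Montasser, and Srebro (2020), and Hsu et al. (2021). The last two allow unbounded weights. The strongest bounds that we know for deep semi-random networks in high dimension come from applying these results with about $n^{H+1}$ features. Our contribution is to reduce that number. The step from a feature count to an error bound follows these works.

**Deep random networks.** Correlations between inputs are forgotten exponentially fast in chaotic random networks (Poole et al. 2016; Schoenholz et al. 2017). For sign activations, Das et al. (2019) proved that an output bit has exponentially small correlation in the depth with any fixed function. Jonasson, Steif, and Zetterqvist (2023) and Jonasson (2026) established noise sensitivity. These results do not control the span of paths. A path multiplies gates from all layers, and the number of paths grows much faster than the correlations decay. Moreover, weights chosen after seeing the gates could amplify a tiny correlation through cancellation.

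**Analytic continuation.** We control such cancellations by analytic continuation in a noise parameter. A related use of complex analysis appears in population recovery (Moitra and Saks 2013). The idea of observing low frequencies while letting high frequencies dissipate comes from control theory (Lebeau and Robbiano 1995).

## Multilayer Model

Let $x\in\mathbb R^d$ have distribution $\mu$, and write $\mathbf x=(1,x)$. Layer $l$ has one constant gate and $n_l$ random gates:

$$g_0=\mathbf x,\qquad g_l=\big(1,\ \mathbb 1\{R_lg_{l-1}>0\}\big)\in\{0,1\}^{1+n_l},\qquad l=1,\dots,H.$$

All entries of $R_1,\dots,R_H$ are independent standard Gaussians. After rescaling, each gate has a uniform direction and an independent bias with full support, as Kawaguchi et al. (2017) require. The trainable network is

$$h_0=\mathbf x,\qquad h_l=g_l\odot(W_lh_{l-1}),\qquad \hat f=W_{H+1}h_H .$$

Let $\mathcal F$ be the set of these functions over all real weights. Expanding the products shows that $\mathcal F$ is contained in the *path span*

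$$\mathcal V=\operatorname{span}\Big\{\mathbf x_{p_0}\prod_{l=1}^Hg_{l,p_l}(x):\ 0\le p_0\le d,\ 0\le p_l\le n_l\Big\}\subseteq L^2(\mu).$$

Put $n=1+\max(d,n_1,\dots,n_H)$, so that $\dim\mathcal V\le n^{H+1}$. Unmarked norms and distances of functions are in $L^2(\mu)$, and logarithms are natural.

We call $\mu$ *$D$-spread* if it has the following two properties:

1. For independent $x,x'\sim\mu$, we have $\Pr(|\cos\angle(\mathbf x,\mathbf x')|>0.96)\le e^{-D}$.
2. Every affine function $\xi$ satisfies $\|\xi\|_{L^4(\mu)}\le(d+1)\|\xi\|<\infty$.

For large $d$, the standard Gaussian and the uniform distributions on $\{\pm1\}^d$ and $[0,1]^d$ are $cd$-spread. Indeed, by Bernstein's inequality, the cosine concentrates at $0$, $0$, and $3/4$, respectively. The second property holds with the constant $3^{1/4}$, because the centered coordinates are independent and symmetric with kurtosis at most $3$.

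## Limits on the Benefit of Depth

This section states the results, and the appendix contains their proofs.

### Comparison with Random Features

**Theorem 1** (Polylogarithmic effective depth) *There are absolute constants $c_*,C>0$ with the following property. Suppose that $\mu$ is $D$-spread, that $n_l\ge D$ for all $l$, and that $1\le H\le c_*D/\log^2n$. Then there is a subspace $\mathcal U\subseteq\mathcal V$, determined by $\mu$ and $R_1,\dots,R_H$, such that*

$$\dim\mathcal U\le n^{C\log^2n}$$

*and, for every $f\in L^2(\mu)$,*

$$\mathbb E\big[\operatorname{dist}(f,\mathcal U)^2-\operatorname{dist}(f,\mathcal V)^2\big]\le n^{-\log^2n}\|f\|^2. \tag{1}$$

The expectation is over the gates, and the quantity inside it is nonnegative. Since $\mathcal F\subseteq\mathcal V$, optimizing all layers gives essentially no better approximation than linear regression on a basis of $\mathcal U$. The advantage over general random features is thus at most quasi-polynomial in the number of features. We do not claim that this basis is cheap to evaluate.

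The proof views the part of the model beyond layer $l$ as a function on the Boolean cube of gate values. Its Fourier components of degree above $J$ lose a factor $e^{-cJ}$ per layer in a weak norm, which outweighs the growth in the number of paths. The main work is to bound the low-degree coefficients by the $L^2$ norm of the output. For this, we reweight the gates by a family depending analytically on a parameter $t$. Near $t=0$ the reweighting is bounded. At $t=1$ it makes the gates behave like independent fair coins, which exposes each coefficient. An interpolation inequality connects the two regimes.

### Lower Bounds on Approximation Error

Let $\Gamma_B$ be Barron's class of functions $f(x)=\int e^{i\omega^\top x}\tilde f(d\omega)$ with $\int\|\omega\|_2\,|\tilde f|(d\omega)\le B$.

**Corollary 2** (Depth-independent lower bounds) *There are absolute constants $c,C>0$ with the following property. Suppose that $n_l\ge d$ for all $l$ and that $1\le H\le cd/\log^2n$. Let $k\le d$ be a positive integer such that*

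$$\big(d/(2k)\big)^{k/2}\ge n^{C\log^2n}. \tag{2}$$

*Then each of the following holds with probability at least $1-1/n$:*

*(i) if $\mu$ is uniform on $\{\pm1\}^d$, then $\inf_{\hat f\in\mathcal F}\|x_1\cdots x_k-\hat f\|^2\ge1-n^{-2}$,*

*(ii) if $\mu$ is uniform on $[0,1]^d$, then $\sup_{f\in\Gamma_B}\inf_{\hat f\in\mathcal F}\|f-\hat f\|\ge B/(10\sqrt k)$, and*

*(iii) if $\mu$ is standard Gaussian, then $\inf_{\hat f\in\mathcal F}\|\max(x_1,0)-\hat f\|\ge ck^{-3/4}$.*

At polynomial width, (2) holds with $k=O(\log^2d)$. Applying the same dimension argument to $\mathcal V$ itself requires $k$ of order $H$. The table compares the two approaches at polynomial width and depth $H=\sqrt d$.

| | Counting all paths | Corollary 2 |
|---|---|---|
| Size of a parity that cannot be approximated | $O(\sqrt d)$ | $O(\log^2d)$ |
| Error on $\Gamma_1$ | $\Omega(d^{-1/4})$ | $\Omega(1/\log d)$ |
| Error on one ReLU neuron | $\Omega(d^{-3/8})$ | $\Omega((\log d)^{-3/2})$ |

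In this regime, Theorem 5 of Kawaguchi et al. (2017) gives $\Omega(d^{-2})$ on $\Gamma_1$.

More generally, (2) holds with $k=O(\log^3n)$ whenever $\log^3n\le cd$. Hence, at any depth $H\le d^{1/3}$ and with all widths at least $d$, approximating one ReLU neuron to error $\epsilon$ with probability $1/2$ requires

$$n\ge\exp\big(c\min\{\epsilon^{-4/9},\,d^{1/3}\}\big).$$

Counting paths places no further restriction on the width once $H$ exceeds a constant multiple of $\epsilon^{-4/3}$.

### Tightness

The next result shows how much room is left in Theorem 1.

**Proposition 3** (Near optimality) *Let $\mu$ be uniform on $\{\pm1\}^d$, and let $n_l=d^4$ for all $l$. With probability $1-o(1)$ as $d\to\infty$:*

*(i) if $H\ge k=\lfloor\frac14\log d\rfloor$, every parity of $k$ bits is within uniform distance $o(1)$ of $\mathcal F$, and*

*(ii) if $H\ge Cd$ for a suitable absolute constant $C$, then $\mathcal V=L^2(\mu)$.*

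Parities are orthonormal. Thus, in case (i), any subspace satisfying (1) has expected dimension at least $(1-o(1))\binom dk=n^{\Omega(\log n)}$. In case (ii), its expected dimension is at least $(1-o(1))2^d$.

**Remark 1.** *(Gates that read the input)* Suppose instead that $g_l=(1,\mathbb 1\{R_l\mathbf x>0\})$ in every layer, with $n_l=d^6$. Then, for any $H\le d$, all parities of $H$ bits can be approximated to error $o(1)$ with high probability. We verify this with Proposition 3. Theorem 1 therefore depends on the nested construction of the gates.

## Conclusion

For LSR networks of depth up to $cd/\log^2n$, we replaced the path count $n^{H+1}$ by $n^{O(\log^2n)}$, and showed that it cannot be replaced by $n^{o(\log n)}$. This gives superpolynomial width lower bounds at depths where dimension counting gives none.

Three questions remain open. The first is whether the correct exponent is $\log n$. The second is whether Corollary 2 persists at greater depths. By Proposition 3 (ii), a proof beyond depth $O(d)$ must use more than the inclusion $\mathcal F\subseteq\mathcal V$. The third concerns squared semi-random features, which our argument does not cover.

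# Appendix

Write $\ell=\log n$. The absolute constants $c,C$ may change between occurrences. In the proof of Theorem 1 they do not depend on $c_*$, which is chosen last. Since $n>D\ge\ell^2/c_*$, we may assume that $D$ and $n$ exceed any given absolute constant, and that $H\le n$.

## Weak Norms and Layer Operators

Fix $\rho=0.9$ and $\tau=0.96$. We use standard facts about Fourier and Hermite expansions (O'Donnell 2014). Functions may be complex-valued.

On the cube $Q_l=\{\pm1\}^{n_l}$, let $\chi_S(y)=\prod_{k\in S}y_k$. We abbreviate $\chi_k=\chi_{\{k\}}$ and put $\chi_0=1$. For $v=\sum_S\hat v(S)\chi_S$, define

$$\|v\|_\rho^2=\sum_S\rho^{|S|}|\hat v(S)|^2=\mathbb E\big[v(y)\overline{v(y')}\big],$$

where $y,y'$ are uniform and $\rho$-correlated. Multiplication by $\chi_S$ changes degrees by at most $|S|$, so

$$\|\chi_Sv\|_\rho^2\le\rho^{-|S|}\|v\|_\rho^2. \tag{3}$$

Let $Q_0=\mathbb R^d$. For a function $v$ on $Q_0$, the symbol $\|v\|_\rho$ denotes the seminorm $|\int\Psi v\,d\mu|$, where $\Psi$ is any nonrandom real function with $\|\Psi\|_{L^{4/3}(\mu)}\le1$. All estimates are uniform in $\Psi$.

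On Gaussian space, let $G_j$ be the component of $G$ of Hermite degree $j$, and set

$$\|G\|_\tau^2=\sum_j\tau^j\|G_j\|_2^2.$$

The formal Hermite series of finite norm form a Hilbert space $\mathcal H_\tau$. Its norm is multiplicative on tensor products. With the convention $\operatorname{sgn}0=-1$, Sheppard's formula gives

$$\|\operatorname{sgn}\|_\tau^2=\tfrac2\pi\arcsin\tau<0.82.$$

For $x\in Q_0$, let $z(x)$ be the unit vector in the direction of $\mathbf x$. For $y\in Q_l$ with $l\ge1$, let $z(y)$ be the unit vector in the direction of $(1,(1+y)/2)$. Given $G$ on $\mathbb R^{n_l}$, define the function $A_lG=G(R_lz(\cdot))$ on $Q_{l-1}$.

**Lemma 4** (One random layer) *There is an integer $m\ge cD$ such that, for every $l$ and every fixed $G$ in Gaussian $L^2$,*

$$\mathbb E\|A_lG\|_\rho^2\le\|G\|_\tau^2+\tau^m\|G\|_2^2.$$

**Proof** For unit vectors $z,z'$,

$$\mathbb E\big[G(R_lz)\overline{G(R_lz')}\big]=\sum_j\langle z,z'\rangle^j\|G_j\|_2^2.$$

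The modulus is always at most $\|G\|_2^2$, and it is at most $\|G\|_\tau^2$ when $|\langle z,z'\rangle|\le\tau$.

Let $l\ge2$, and take $\rho$-correlated $y,y'\in Q_{l-1}$. A coordinate equals $1$ with probability $1/2$, and equals $1$ in both vectors with probability $0.475$. Since $0.475/0.5<\tau$, Hoeffding's inequality gives $0\le\langle z(y),z(y')\rangle\le\tau$ except with probability $6e^{-cD}$. Averaging over $y,y'$ gives the bound $\|G\|_\tau^2+6e^{-cD}\|G\|_2^2$.

For $l=1$, integrate against $\Psi(x)\Psi(x')$. We have $\|\Psi\|_{L^1}\le1$. By Hölder's inequality, the integral of $|\Psi(x)\Psi(x')|$ over the pairs with $|\langle z(x),z(x')\rangle|>\tau$ is at most $e^{-D/4}$.

It remains to choose $m\ge cD$ such that $\tau^m$ exceeds both exceptional terms. ■

The next lemma reweights a Gaussian variable so that, in the weak norm, its sign looks like an independent fair coin.

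**Lemma 5** (Reweighting one gate) *There is an absolute constant $C_1>0$ such that, for every $0<\epsilon\le1/2$, some even function $q:\mathbb R\to\mathbb R$ satisfies*

$$\|q\|_\infty\le\epsilon^{-C_1},\qquad\|q-1\|_\tau\le\epsilon,\qquad\|q\operatorname{sgn}\|_\tau\le\epsilon.$$

**Proof** Let $\gamma$ be the standard Gaussian density, and put $A=2\sqrt{\log(2/\epsilon)}$. Let $P_j$ be the orthonormal Legendre polynomials on $[0,A]$. They are bounded by $\sqrt{(2j+1)/A}$ on $[0,A]$, and by $6^j\sqrt{(2j+1)/A}$ on $[-A,0]$. For an integer $k\ge1$, define

$$P=\sum_{j<k}P_j\int_{-A}^0P_j\gamma,\qquad\zeta=\frac P\gamma\,\mathbb 1_{(0,A]}-\mathbb 1_{[-A,0]}.$$

Then $|P|\le k^26^k/A$ on $[0,A]$. The signed density $\zeta\gamma$ is supported on $[-A,A]$, annihilates all polynomials of degree below $k$, and has $L^1$ norm at most $1+k^26^k\le20^k$.

By Mehler's formula,

$$\|\zeta\|_\tau^2=\iint\mathcal K(a,b)\,(\zeta\gamma)(a)\,(\zeta\gamma)(b)\,da\,db,\qquad
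\mathcal K(a,b)=\frac1{\sqrt{1-\tau^2}}\exp\frac{2\tau ab-\tau^2(a^2+b^2)}{2(1-\tau^2)}.$$

For $|b|\le A$ and complex $|a|\le800A$, we have $|\mathcal K(a,b)|\le e^{CA^2}$. By Cauchy's estimates, $\mathcal K(\cdot,b)$ is within $2\cdot800^{-k}e^{CA^2}$ of a polynomial of degree below $k$ on $[-A,A]$. Hence $\|\zeta\|_\tau^2\le2^{1-k}e^{CA^2}$. This is at most $\epsilon^2/4$ for some $k=O(A^2)$.

The function $\lambda=\mathbb 1_{[-A,\infty)}+\zeta$ vanishes on $(-\infty,0]$. It satisfies $\|\lambda\|_\infty\le e^{O(A^2)}\le\epsilon^{-C_1}$ and

$$\|\lambda-1\|_\tau\le\epsilon/2+e^{-A^2/4}=\epsilon.$$

Let $q$ be the even part of $\lambda$. Then $q-1$ and $q\operatorname{sgn}$ are the even and odd parts of $\lambda-1$. These parts are orthogonal in $\mathcal H_\tau$, which proves the lemma. ■

Let $q_j$ be given by Lemma 5 with $\epsilon=n^{-j}$, and define

$$\phi_t=1+(1-t)\sum_{j\ge1}t^j(q_j-1),\qquad
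\psi_t=(1-t)\Big(\operatorname{sgn}+\sum_{j\ge1}t^jq_j\operatorname{sgn}\Big).$$

These are holomorphic $\mathcal H_\tau$-valued functions on $|t|<n$. The series $\phi_t$ is even, $\psi_t$ is odd, and

$$(\phi_0,\psi_0)=(1,\operatorname{sgn}),\qquad(\phi_1,\psi_1)=(1,0).$$

On the disk $\Delta=\{|t-1|\le1.04\}$, summing the geometric series gives

$$\|\phi_t\|_\tau\le1+3/n,\qquad\|\psi_t\|_\tau\le1.04\sqrt{0.82}+3/n\le\sqrt\rho. \tag{4}$$

For a function $v$ on $Q_l$, set

$$\Lambda_tv=\sum_S\hat v(S)\prod_{k\in S}\psi_t(Z_k)\prod_{k\notin S}\phi_t(Z_k),\qquad
M_l^tv=A_l\big[(\Lambda_tv)_{\le m}\big],$$

where the subscript denotes truncation to total Hermite degree at most $m$. The truncation is a polynomial whose coefficients are holomorphic in a neighborhood of $\Delta$.

Put $t_0=n^{-C_1-3}$. For $|t|\le t_0$, the series converge uniformly, $\psi_t=\phi_t\operatorname{sgn}$, and $\|\phi_t\|_\infty\le1+4n^{-3}$. For these $t$ we therefore have

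$$\Lambda_tv(Z)=v(\operatorname{sgn}Z)\prod_k\phi_t(Z_k),\qquad\max(1,\|\phi_t\|_\infty)^{nH}\le2, \tag{5}$$

and we define the untruncated operator $T_l^t=A_l\Lambda_t$. Write $M_l=M_l^0$ and $T_l=T_l^0$. Thus $T_l$ is composition with the actual $l$-th gate layer. In products below, an operator acts on everything to its right.

**Lemma 6** (Layer operators) *For every fixed function $v$ on $Q_l$:*

*(i) $\mathbb E\|M_l^tv\|_\rho^2\le C\|v\|_\rho^2$ for all $t\in\Delta$,*

*(ii) $\mathbb E\|M_lv\|_\rho^2\le2e^{-J/11}\|v\|_\rho^2$ if $\hat v(S)=0$ whenever $|S|\le J$, and*

*(iii) $M_l^1v$ is the constant $\hat v(\emptyset)$.*

*Moreover, for all $|t_1|,\dots,|t_H|\le t_0$ and all sets $S_1,\dots,S_H$,*

$$\mathbb E\big\|T_1^{t_1}\chi_{S_1}\cdots T_H^{t_H}\chi_{S_H}-M_1^{t_1}\chi_{S_1}\cdots M_H^{t_H}\chi_{S_H}\big\|_\rho^2\le C^{H+\sum_l|S_l|}\,\tau^m. \tag{6}$$

**Proof** Since $\tau^m\|G_{\le m}\|_2^2\le\|G\|_\tau^2$, Lemma 4 gives $\mathbb E\|M_l^tv\|_\rho^2\le2\|\Lambda_tv\|_\tau^2$. Distinct terms of $\Lambda_tv$ have opposite parity in some coordinate, so they are orthogonal. Hence

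$$\|\Lambda_tv\|_\tau^2=\sum_S|\hat v(S)|^2\,\|\psi_t\|_\tau^{2|S|}\,\|\phi_t\|_\tau^{2(n_l-|S|)}.$$

Now (4) gives (i). At $t=0$, the inequality $0.82/\rho<e^{-1/11}$ gives (ii). Part (iii) follows from $(\phi_1,\psi_1)=(1,0)$.

For (6), telescope the difference into $H$ terms. The $j$-th term has $M$ in the layers before $j$, has $T-M$ in layer $j$, and has $T$ in the later layers. The operator at layer $j$ produces $A_jG_{>m}$, where $G$ depends only on later layers and $|G|\le2$ by (5). By Lemma 4, $\mathbb E\|A_jG_{>m}\|_\rho^2\le8\tau^m$. Apply (3) and (i) successively to layers $j-1,\dots,1$, each time conditioning on the later layers. Summing the $H$ terms proves (6). ■

We also need a form of the two-constants theorem.

**Lemma 7** (Interpolation) *There are probability measures $\nu_0$ on $\{|t|=t_0\}$ and $\nu_1$ on $\partial\Delta$, and a number $\eta\in[c/\ell,1)$, all depending only on $n$, such that every function $\Phi$ holomorphic near $\Delta$ satisfies*

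$$|\Phi(1)|\le\Big(\int|\Phi|\,d\nu_0\Big)^{\eta}\Big(\int|\Phi|\,d\nu_1\Big)^{1-\eta}.$$

**Proof** Write the harmonic measure at $1$ of the region between the two circles as $\eta\nu_0+(1-\eta)\nu_1$. A subharmonic function is at most its average under harmonic measure (Ransford 1995, Chapter 4). Applying this to $\log|\Phi|$, and then using Jensen's inequality on each circle, gives the stated inequality.

To estimate $\eta$, let $r=1.04$ and consider $\log|(r^2-1+t)/(rt)|$. This function is harmonic between the circles, vanishes on $\partial\Delta$, and is at most $\log(1/t_0)$ on the inner circle. Its value at $1$ is $\log r$. Thus $\eta\ge\log r/\log(1/t_0)\ge c/\ell$. ■

## Proof of Theorem 1 (Polylogarithmic Effective Depth)

Choose an absolute constant $C_2\ge1$ such that $\beta=C_2\ell^2$ satisfies $\beta\ge6\ell/\eta$. Put $J=\lceil100\beta\rceil$. If $H\le J$, we can take $\mathcal U=\mathcal V$. Assume from now on that $H>J$. Since $m\ge cD$, a sufficiently small $c_*$ ensures that

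$$\tau^{m/4}\le e^{-10\beta H}. \tag{7}$$

### Expansion in Low-Degree Coefficients

Let $\{\xi_i\}$ be an orthonormal basis of the affine functions in $L^2(\mu)$. It has at most $n$ elements. By Hölder's inequality and the second spread condition,

$$\|f\xi_i\|_{L^{4/3}(\mu)}\le n\|f\|\qquad\text{for all }f\in L^2(\mu). \tag{8}$$

For a path $p=(p_0,\dots,p_H)$, define

$$e_p=\xi_{p_0}T_1\chi_{p_1}\cdots T_H\chi_{p_H},\qquad
\tilde e_p=\xi_{p_0}M_1\chi_{p_1}\cdots M_H\chi_{p_H}.$$

Each layer contains a constant gate, so passing from $0/1$ gates to signs does not change the span. Hence $\mathcal V$ consists of the functions $f_w=\sum_pw_pe_p$ with real $w_p$.

Fix $w$. For a prefix $u=(u_0,\dots,u_{l-1})$ of length $l$, define a function $v_u$ on $Q_l$ by

$$v_u=\sum_kw_{(u,k)}\chi_k\quad(l=H),\qquad v_u=\sum_k\chi_kM_{l+1}v_{(u,k)}\quad(1\le l<H).$$

Then $\sum_pw_p\tilde e_p=\sum_i\xi_iM_1v_{(i)}$.

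Let $I_l$ be the set of pairs $\iota=(u,S)$ in which $u$ has length $l$, $S\subseteq\{1,\dots,n_l\}$, and $|S|\le J$. Then $|I_l|\le n^{l+J}$. Put

$$\alpha_\iota=\hat v_u(S),\qquad a_l=\max_{\iota\in I_l}|\alpha_\iota|.$$

Each $\alpha_\iota$ is linear in $w$, and $a_H=\max_p|w_p|$.

Let $\Pi$ be the projection onto Fourier degrees above $J$. For $\iota=(u,S)\in I_j$, define

$$b_\iota^j=\chi_S,\qquad b_\iota^l=\Pi\chi_{u_l}M_{l+1}b_\iota^{l+1}\quad(1\le l<j).$$

The function $b_\iota^l$ depends only on $R_{l+1},\dots,R_j$. In particular, it does not depend on $w$. Every operator $M$ in its definition, except the first one applied, acts on a function with only degrees above $J$. Therefore (3) and Lemma 6 give

$$\mathbb E\|b_\iota^l\|_\rho^2\le C^{j-l}e^{-J(j-l-1)/11}. \tag{9}$$

We have $v_u=\sum_{|S|\le J}\alpha_{(u,S)}\chi_S+\Pi v_u$, and $\Pi v_u=0$ when $l=H$. Backward induction on $l$ yields

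$$v_u=\sum_{j=l}^H\ \sum_{\substack{\iota=(u',S)\in I_j\\ u'\text{ extends }u}}\alpha_\iota\,b_\iota^l. \tag{10}$$

Here a prefix counts as an extension of itself.

### Bounding the Coefficients

**Lemma 8** (Coefficient bound) *With probability at least $1-2n^{-2J}$, simultaneously for all $w$ and all $l$,*

$$a_l\le4e^{\beta(l+J)}\|f_w\|.$$

**Proof** Take $\iota=(u,S)\in I_l$, a prefix $u'$ of length $l$, and a function $v$ on $Q_l$. Define

$$K_\iota^t(u',v)=\int\xi_{u_0}\xi_{u_0'}\;M_1^t\chi_{u_1}\chi_{u_1'}\cdots M_{l-1}^t\chi_{u_{l-1}}\chi_{u_{l-1}'}\,M_l^t\chi_Sv\;d\mu,$$

and put $\Phi_\iota(t)=\sum_{u'}K_\iota^t(u',v_{u'})$. This function is holomorphic near $\Delta$. We examine it at $t=1$ and on the two circles of Lemma 7.

*The point $t=1$.* By Lemma 6 (iii), $M_l^1\chi_Sv_{u'}=\hat v_{u'}(S)$. For $1\le j<l$, layer $j$ then multiplies this constant by $\mathbb 1\{u_j=u_j'\}$. Orthonormality of the $\xi_i$ forces $u_0=u_0'$. Hence

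$$\Phi_\iota(1)=\alpha_\iota. \tag{11}$$

*The inner circle.* Let $|t|=t_0$. Replace every $M$ in $\Phi_\iota(t)$, including those inside $v_{u'}$, by the corresponding $T$. By (5), the result is the integral of $f_w\xi_{u_0}$ against a function of modulus at most $2$. Its modulus is thus at most $2\|f_w\|$.

The replacement changes $\Phi_\iota(t)$ by $\sum_pw_p\delta_{\iota,p}(t)$, where $\delta_{\iota,p}(t)$ does not depend on $w$. The characters in each term have total degree at most $2H+J\le3H$. By (6) and (8), $\mathbb E|\delta_{\iota,p}(t)|\le nC^H\tau^{m/2}$. Define

$$X=\sum_{l=1}^H\sum_{\iota\in I_l}\sum_p\int|\delta_{\iota,p}|\,d\nu_0.$$

This sum has at most $Hn^{3H}$ terms. We obtain

$$\int|\Phi_\iota|\,d\nu_0\le2\|f_w\|+Xa_H,\qquad\mathbb EX\le n^{5H}\tau^{m/2}. \tag{12}$$

*The outer circle.* Substituting (10) gives

$$\Phi_\iota(t)=\sum_{j\ge l}\sum_{\iota'\in I_j}\alpha_{\iota'}K_{\iota,\iota'}^t.$$

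Here $K_{\iota,\iota'}^t=K_\iota^t(u',b_{\iota'}^l)$, where $u'$ consists of the first $l$ entries of the prefix in $\iota'$. These quantities do not depend on $w$. The function $b_{\iota'}^l$ is independent of $R_1,\dots,R_l$. Thus (3), (8), (9), and Lemma 6 (i) give, for $t\in\Delta$,

$$\mathbb E|K_{\iota,\iota'}^t|\le nC^{j+J}e^{-J(j-l-1)/22}.$$

Define

$$Y_l=\sum_{j\ge l}e^{\beta(j-l)}\sum_{\iota\in I_l}\sum_{\iota'\in I_j}\int|K_{\iota,\iota'}^t|\,d\nu_1(t).$$

Then

$$\int|\Phi_\iota|\,d\nu_1\le Y_l\max_{j\ge l}e^{-\beta(j-l)}a_j. \tag{13}$$

Since $J\ge100\beta$ and $n$ is large,

$$\mathbb EY_l\le n^{2l+2J+1}C^{l+J}e^{J/22}\sum_{j\ge l}\big(Cne^{\beta-J/22}\big)^{j-l}\le n^{3(l+J)}.$$

*Combining the estimates.* By Markov's inequality and (7), with probability at least $1-2n^{-2J}$,

$$X\le\tau^{m/4}\qquad\text{and}\qquad Y_l\le n^{6(l+J)}\ \text{ for all }l.$$

This event does not involve $w$. Suppose that it holds, and take any $w$. Choose $l$ attaining $a^*=\max_le^{-\beta l}a_l$, and choose $\iota\in I_l$ with $|\alpha_\iota|=a_l$. We may assume that $a^*>0$.

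By the choice of $l$, the maximum in (13) equals $a_l$. Lemma 7 and (11)–(13) now give

$$a_l\le\big(2\|f_w\|+Xa_H\big)^\eta\big(n^{6(l+J)}a_l\big)^{1-\eta}.$$

Since $n^{6/\eta}\le e^\beta$, rearranging yields $a_l\le e^{\beta(l+J)}(2\|f_w\|+Xa_H)$. Using $a_H\le e^{\beta H}a^*$, $J<H$, and (7), we conclude that

$$a^*\le2e^{\beta J}\|f_w\|+e^{-8\beta H}a^*.$$

Hence $a^*\le4e^{\beta J}\|f_w\|$, as claimed. ■

### Construction of the Subspace

**Proof of Theorem 1** Define

$$\mathcal V'=\{f_w:\ \alpha_\iota=0\text{ for all }\iota\in I_1\cup\dots\cup I_J\},$$

and let $\mathcal U$ be the orthogonal complement of $\mathcal V'$ in $\mathcal V$. We have imposed at most $Jn^{2J}$ linear conditions on $w$, so $\dim\mathcal U\le Jn^{2J}\le n^{C\ell^2}$. Writing $\mathbf P$ for orthogonal projection, the left side of (1) equals $\mathbb E\|\mathbf P_{\mathcal V'}f\|^2$.

Let $\|f\|=1$, and let $w$ satisfy the conditions defining $\mathcal V'$. By (10),

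$$\langle f,f_w\rangle=\sum_pw_p\langle f,e_p-\tilde e_p\rangle+\sum_{j>J}\ \sum_{\iota=(u,S)\in I_j}\alpha_\iota\,\langle f,\xi_{u_0}M_1b_\iota^1\rangle.$$

On the event of Lemma 8, it follows that $|\langle f,f_w\rangle|\le(N_1+N_2)\|f_w\|$, where

$$N_1=4e^{\beta(H+J)}\sum_p|\langle f,e_p-\tilde e_p\rangle|,\qquad
N_2=4\sum_{j>J}e^{\beta(j+J)}\sum_{\iota\in I_j}|\langle f,\xi_{u_0}M_1b_\iota^1\rangle|.$$

Neither quantity depends on $w$, so $\|\mathbf P_{\mathcal V'}f\|\le N_1+N_2$ on that event.

By (6), (7), and (8),

$$\mathbb EN_1\le4e^{2\beta H}n^{5H}\tau^{m/2}\le n^{-2J}.$$

By (8), (9), and Lemma 6 (i),

$$\mathbb EN_2\le4\sum_{j>J}e^{2\beta j}n^{2j}C^je^{-J(j-2)/22}\le\sum_{j>J}e^{(3\beta-J/25)j}\le\sum_{j>J}e^{-\beta j}\le n^{-2J}.$$

Finally, $\|\mathbf P_{\mathcal V'}f\|\le1$ always holds. Therefore

$$\mathbb E\|\mathbf P_{\mathcal V'}f\|^2\le2n^{-2J}+\mathbb EN_1+\mathbb EN_2\le4n^{-2J}\le n^{-\ell^2}.\qquad■$$

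## Proof of Corollary 2 (Depth-Independent Lower Bounds)

Theorem 1 applies to all three distributions with $D=cd$. Put $\kappa=(2k/d)^{k/2}$. If the constant in (2) is large enough, then $\kappa\dim\mathcal U\le n^{-\ell^2}$.

Suppose that $f$ is a random function of unit norm, independent of the gates, such that

$$\mathbb E_f\langle f,h\rangle^2\le\kappa\|h\|^2\qquad\text{for all }h. \tag{14}$$

Summing (14) over an orthonormal basis of $\mathcal U$ and using (1) gives $\mathbb E\|\mathbf P_{\mathcal V}f\|^2\le2n^{-\ell^2}$.

In each case below, $f$ is a fixed function composed with a random orthogonal map that preserves $\mu$. Such maps preserve the distribution of $\mathcal V$, so the same bound holds for the fixed function. By Markov's inequality, with probability at least $1-1/n$,

$$\|\mathbf P_{\mathcal V}f\|\le1/n. \tag{15}$$

**Proof of (i)** Take $f=\prod_{i\in S}x_i$ for a uniformly random set $S$ of size $k$. These functions are orthonormal and $\binom dk\ge1/\kappa$, so Bessel's inequality gives (14). The claim follows from (15). ■

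**Proof of (ii)** The same argument applies to the orthonormal functions $\sqrt2\cos(2\pi\sum_{i\in S}x_i)$. The function

$$\frac{B}{2\pi\sqrt k}\cos\big(2\pi(x_1+\dots+x_k)\big)$$

belongs to $\Gamma_B$. By (15), its distance from $\mathcal V$ is at least $B\sqrt{1-n^{-2}}/(2\pi\sqrt{2k})\ge B/(10\sqrt k)$. ■

**Proof of (iii)** Let $\sigma(a)=\max(a,0)$, and let $\sigma_{\ge k}$ be its part of Hermite degree at least $k$. For even $j\ge2$, the squared coefficient of $\sigma$ in the orthonormal Hermite basis is $((j-3)!!)^2/(2\pi j!)=\Theta(j^{-5/2})$. Hence $\|\sigma_{\ge k}\|_2\ge ck^{-3/4}$.

For $u$ uniform on the unit sphere, let $f_u(x)=\sigma_{\ge k}(u^\top x)/\|\sigma_{\ge k}\|_2$. Then $|\langle f_u,f_{u'}\rangle|\le|u^\top u'|^k$. The squared Hilbert–Schmidt norm of the operator $\mathbb E[f_u\otimes f_u]$ is therefore at most

$$\mathbb E(u^\top u')^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\kappa^2.$$

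This proves (14). Now let $u$ be the first coordinate vector, and regard $\sigma$ as a function of $x_1$. By (15) and $\|\sigma\|\le1$,

$$\operatorname{dist}(\sigma,\mathcal V)\ge\langle\sigma-\mathbf P_{\mathcal V}\sigma,f_u\rangle\ge ck^{-3/4}-1/n.$$

Since $k\le n$ and $n$ is large, the claim follows. ■

## Proof of Proposition 3 (Near Optimality)

Write $N=d^4$ and $z_l=g_l/\|g_l\|_2$.

**Proof of (i)** We read the input from layer $l$ through the linearized network, an idea used by Das et al. (2019). Fix a coordinate $i$ and an input $x$. Let $\lambda_0$ be the unit vector with $\lambda_0^\top\mathbf x=x_i$, and put $\lambda_l=(0,R_l\lambda_{l-1}/\sqrt N)$. These vectors do not depend on $x$. With $r_j$ denoting the rows of $R_l$,

$$\frac{\lambda_l^\top g_l}{\sqrt N}=\frac1N\sum_{j=1}^N(r_j^\top\lambda_{l-1})\,\mathbb 1\{r_j^\top z_{l-1}>0\}.$$

Condition on the earlier layers, and suppose that $\|\lambda_{l-1}\|_2\le2$. The summands are then independent and sub-Gaussian, with mean $\lambda_{l-1}^\top z_{l-1}/\sqrt{2\pi}$. Except with probability $Ce^{-cN/d^2}$, their average is within $1/d$ of this mean, and

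$$\|g_l\|_2^2/N=\tfrac12+O(1/d),\qquad\|\lambda_l\|_2\le(1+1/d)\|\lambda_{l-1}\|_2.$$

By a union bound, these estimates hold for all $x$, all $i$, and all $l\le k$ with probability $1-o(1)$. They imply $\lambda_l^\top z_l=\pi^{-1/2}\lambda_{l-1}^\top z_{l-1}+O(1/d)$, and hence

$$\sqrt{2/N}\,\lambda_l^\top g_l=\frac{\pi^{-l/2}x_i}{\sqrt{d+1}}+O(1/d).$$

Since $\pi^{k/2}\le d^{1/6}$, there are vectors $\theta_{l,i}$ such that $\theta_{l,i}^\top g_l(x)=x_i+O(d^{-1/3})$ uniformly in $x$.

Every product $\prod_l\theta_l^\top g_l$ belongs to $\mathcal F$. To see this, choose $W_1$ with $W_1\mathbf x=\mathbf 1$, put $W_{l+1}=\mathbf 1\theta_l^\top$ for $l<H$, and put $W_{H+1}=\theta_H^\top$. For the parity $x_{i_1}\cdots x_{i_k}$, take $\theta_l=\theta_{l,i_l}$ when $l\le k$, and select the constant gate when $l>k$. The error is $O(kd^{-1/3})=o(1)$. ■

For Remark 1, apply the estimate for $l=1$ in every layer, with $N=d^6$ and deviation $d^{-2}$ in place of $1/d$. The failure probability of each estimate is again $Ce^{-cd^2}$. Each factor has error $O(d^{-3/2})$, so a product of at most $d$ factors has error $o(1)$.

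**Proof of (ii)** The path span grows with the depth, so we may take $H=\lceil Cd\rceil$. Fix $x\ne x'$, and let $\vartheta_l$ be the angle between $g_l(x)$ and $g_l(x')$. Then $\vartheta_0\ge d^{-1/2}$.

Given the earlier layers, each random gate in layer $l$ separates $x$ from $x'$ independently with probability $\vartheta_{l-1}/\pi$. If $\vartheta_{l-1}\ge d^{-1/2}$, at least $N\vartheta_{l-1}/4$ gates do so, except with probability $e^{-cd^3}$. Two nonzero vectors in $\{0,1\}^{N+1}$ that differ in $j$ coordinates have squared cosine at most $1-j/(N+1)$. Hence $\vartheta_l\ge\sqrt{\vartheta_{l-1}/5}$.

Iterating shows that $\vartheta_l\ge1/10$ for all $d\le l\le H$, except with probability $He^{-cd^3}$. The probability that $g_{l,1}(x)=g_{l,1}(x')$ in every layer is therefore at most

$$He^{-cd^3}+\Big(1-\frac1{10\pi}\Big)^{H-d}.$$

This is $o(4^{-d})$ for large $C$. Thus, with probability $1-o(1)$, the bits $g_{1,1},\dots,g_{H,1}$ distinguish all inputs. The indicator of each input is then a product over the layers of $g_{l,1}$ or $1-g_{l,1}$. Every such product lies in $\mathcal V$, so $\mathcal V=L^2(\mu)$. ■
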